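# Distributional Unlearning for Mixture Models: One Deletion Threshold for All Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional unlearning deletes part of an unwanted domain so that a refitted model is far from that domain and close to a retained one. The selective removal theorem of Allouah, Guerraoui and Koyejo assumes that the refitted model is a single univariate Gaussian, and its deletion budget tends to the whole domain as the target error vanishes. We prove a sharp version for learners that can give the unwanted domain components of its own. These include finite Gaussian mixtures, the nonparametric maximum likelihood estimator, and latent-variable models with Gaussian output noise. The retained distribution is a $d$-dimensional Gaussian, and the unwanted one is any strongly log-concave law. One quadratic program, which knows neither the unwanted law nor the learner, produces an edit after which every such learner of sublinear complexity recovers the retained distribution. The fraction of the domain that can be kept is the zonoid depth of the retained mean, and no rule can keep a larger fraction. For Gaussians at small divergence $\kappa$, the deleted fraction is about $\sqrt{2\kappa/\ln(1/\kappa)}$, whatever the target error. Just below this budget, we also determine the optimal error of maximum likelihood with its leading constant.

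## 1. Introduction

Flexible models notice what averages hide. Suppose that an operator deletes the most atypical posts of a forum, until the mean of the training data no longer reflects that forum. A model that stores only a mean has now forgotten it. A mixture model may instead spend a component on the surviving posts and learn the forum again.

Allouah et al. (2025; 2026) introduced distributional unlearning to quantify such edits. Their main theorem concerns two univariate Gaussians and a learner that fits one Gaussian. At low divergence, deleting about $n_1(1-\varepsilon^{1/4})$ of the $n_1$ unwanted samples gives preservation error $\varepsilon$. Pandey & Kulkarni (2026) analyze the same rule in higher dimension and for other families, again refitting one member of the family. Mohanty et al. (2026) find the best deletion region when the edited distribution itself is scored, without refitting. None of these guarantees covers a fitted latent-variable model. This leaves a concrete question:

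> *How many samples must be deleted when the learner is rich enough to represent the unwanted and the retained domain at once?*

We show that mixture learners need the same budget as a single Gaussian. The log-likelihood ratio of a mixture against the retained Gaussian is a convex function. Our edit makes the data smaller than a Gaussian sample in the convex order, which controls all of these ratios together.

**Contributions.**

- *One edit for all mixture learners:* We give finite-sample removal and preservation bounds in any dimension, for non-Gaussian unwanted domains and any class of Gaussian location mixtures (Theorem 1).
- *Exact threshold:* We prove a converse for all deletion rules, including those that know both distributions and the learner (Theorem 2). It matches the budget of our rule (Corollary 3).
- *Finite-sample comparison:* The kept points are dependent and adaptively chosen. We show that they still obey an exact convex-order inequality, without sample splitting (Lemma 7).
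- *Scope:* At the population level, the phenomenon extends to mixtures of any one-parameter exponential family. It fails once the Gaussian components may be narrower than the retained law (Proposition 2).

## 2. Unlearning for Mixture Learners: Definition and Implications

Let $\gamma_a=\mathcal N(a,I_d)$. A known covariance reduces to this case by whitening. A law is *strongly log-concave* if its density is a log-concave function times that of $\gamma_0$. We consider two distributions:

- $p_1$, the distribution to forget, is strongly log-concave with mean $\mu_1$.
- $p_2=\gamma_{\mu_2}$ is the distribution to preserve.

Examples of $p_1$ are $\mathcal N(\mu_1,\Sigma_1)$ with $0\prec\Sigma_1\preceq I_d$, and $p_2$ reweighted by a linear logistic classifier. Put $\Delta=|\mu_1-\mu_2|$ and $\chi^2=\chi^2(p_1\|p_2)$. The latter is finite, since $\ln(p_1/p_2)$ lies below an affine function.

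Learners output elements of
$$\mathcal G=\Big\{\textstyle\int\gamma_\theta\,dG(\theta):\ G\text{ a compactly supported probability measure}\Big\}.$$
All proofs are in Appendix C.

**Definition 1** (Allouah et al., 2025). *A distribution $p$ achieves $(\alpha,\varepsilon)$-distributional unlearning if $\mathrm{KL}(p_1\|p)\ge\alpha$ (removal) and $\mathrm{KL}(p_2\|p)\le\varepsilon$ (preservation).*

**Residual bias.** A population rule keeps $X\sim p_1$ with probability $a(X)$. The means reachable by keeping a fraction $q\in(0,1]$ form the set
$$D_q=\big\{\mathbb E[a(X)X]/q:\ 0\le a\le1,\ \mathbb E\,a(X)=q\big\}.$$
Define
$$s(q)=\operatorname{dist}(\mu_2,D_q),\qquad q^\star=\sup\{q:s(q)=0\},$$
with $\sup\emptyset=0$. The number $q^\star$ is the *zonoid depth* of $\mu_2$ in $p_1$ (Koshevoy & Mosler, 1997). If $p_1=\gamma_{\mu_1}$, then $D_q$ is a ball around $\mu_1$, and
$$s(q)=\Big(\Delta-\frac{\varphi(\Phi^{-1}(q))}{q}\Big)_+, \tag{1}$$
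where $\varphi$ and $\Phi$ are the standard normal density and CDF.

**What a mixture learner requires.** Matching the mean suffices for a single Gaussian. A mixture learner imposes infinitely many further conditions.

**Proposition 1** (Population Criterion). *Let $\nu\propto a\,p_1$ be the law of the kept points. Let $\tilde p=(1-w)p_2+w\nu$ be the edited law, with $w\in(0,1]$.*

*(i) $p_2$ maximizes $\mathbb E_{\tilde p}\ln p$ over $p\in\mathcal G$ if and only if $\mathbb E_\nu e^{\theta\cdot(X-\mu_2)}\le e^{|\theta|^2/2}$ for all $\theta\in\mathbb R^d$.*

*(ii) If $a$ is the indicator of a convex set and $\nu$ has mean $\mu_2$, then*
$$\mathbb E_{\tilde p}\ln(p_2/p)\ge\mathrm{KL}(p_2\|p)\qquad\text{for all }p\in\mathcal G.$$

For two distinct unit-covariance Gaussians, every rule with $\inf a>0$ violates the condition in (i), even if it matches the mean. The shape of the edit therefore matters. By (ii), convex sets have the right shape. The cheapest way to move a mean is to keep a half-space, which is convex, so the further conditions cost nothing.

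## 3. Algorithms and Sample Complexity

We observe independent samples $x_1,\dots,x_{n_1}\sim p_1$ and $y_1,\dots,y_{n_2}\sim p_2$, and may delete at most $f$ of the $x_i$. For a confidence parameter $\delta\in(0,1)$, put
$$n=n_1+n_2,\qquad L=\ln(8/\delta),\qquad w=\frac{n_1-f}{n_1-f+n_2}.$$
The edited dataset is $X_1,\dots,X_N$, with mean $c$. The letter $C$ denotes absolute constants.

| Mechanism | Learner | Deletions for preservation error $\varepsilon$ |
|---|---|---|
| Random (Allouah et al., 2025) | one Gaussian, $d=1$ | $n_1(1-\sqrt\varepsilon)$ |
| Selective (Allouah et al., 2025) | one Gaussian, $d=1$ | $n_1(1-\varepsilon^{1/4})$ |
| Half-space (Thm. 1) | mixtures in $\mathbb R^d$ | $n_1(1-q^\star)$ suffice |
| Any rule (Thm. 2) | mixtures in $\mathbb R^d$ | $n_1(1-q^\star)$ needed as $\varepsilon\to0$ |

*Table 1.* Simplified budgets for large $n_1\asymp n_2$. The first two rows hide constants and assume low divergence. The last two hide only an additive $o(n_1)$.

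**Learners.** Fix $\rho\ge\Delta+\sqrt d+\sqrt{2(\ln n+L)}$. Let $\mathcal G_\rho\subset\mathcal G$ consist of the mixtures whose mixing law lies in the ball $B(\mu_2,\rho)$. Fix any model class $\mathcal M\subset\mathcal G_\rho$ and any slack $\zeta\ge0$. We call $p\in\mathcal M$ a *fit* if
$$\sum_{i=1}^N\ln p(X_i)\ge\sum_{i=1}^N\ln\gamma_c(X_i)-\zeta .$$
Training thus only has to do about as well as the best single Gaussian.

A *net* is a finite subset of $\mathcal G_\rho$ that contains, for each $p\in\mathcal M$, some $p'$ with $|\ln p-\ln p'|\le1/n$ on $B(\mu_2,3\rho)$. Let $\mathcal H$ be the logarithm of the size of a smallest net, and define
$$\ell=d(\Delta^2+\ln n)+L,\qquad \mathcal C=\mathcal H+\zeta+\ell .$$
Section 4 bounds $\mathcal H$ for standard learners.

### 3.1. Half-Space Removal

Our rule balances the kept points around the retained mean, with a reward for each point kept.

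**Algorithm (Half-Space Removal).**

1. Compute the mean $\hat\mu_2$ of the $y_j$. Set $z_i=x_i-\hat\mu_2$ and $t=\min\{n_1,\ n_1-f+d\}$.
2. Solve the convex quadratic program
$$\min\Big\{\tfrac12\Big|\sum_iu_iz_i\Big|^2-\sum_iu_i\ :\ u\in[0,1]^{n_1},\ \sum_iu_i\ge t\Big\}. \tag{2}$$
3. Keep the samples in $S=\{i:u_i=1\}$ and delete the other $x_i$.
4. Fit any model on the remaining data.

The optimality conditions of (2) separate the kept and deleted points by a hyperplane.

**Theorem 1** (Half-Space Removal). *Let $0\le f\le n_1-d$, and set*
$$q_+=\min\Big\{1,\ 1-\frac{f-d}{n_1}+\sqrt{\frac{L}{2n_1}}\Big\},\qquad s=s(q_+),\qquad \tau=\begin{cases}ws^2,&s\le1,\\ \sqrt w\,s,&s>1.\end{cases}$$
*Almost surely, the algorithm deletes at most $f$ samples. With probability at least $1-\delta$, every fit $p\in\mathcal M$ achieves $(\alpha,\varepsilon)$-distributional unlearning with*
$$\varepsilon=\frac12\Big(ws+C\tau+C\sqrt{\mathcal C/n_2}\Big)^2,\qquad \alpha=\mathrm{KL}(p_1\|p_2)-2\ln\big(1+\chi\sqrt\varepsilon\big).$$
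*In particular, if also $f\ge n_1(1-q^\star)+d+\sqrt{n_1L/2}$, then $s=0$ and $\varepsilon\le C\,\mathcal C/n_2$.*

Theorem 2 of Allouah et al. (2025) is the case $d=1$, $p_1=\gamma_{\mu_1}$, $p=\gamma_c$. In place of $s(q)$, it has the $q$-quantile of $|X-\mu_2|$ under $p_1$. That quantile is at least $s(q)$, because keeping a ball around $\mu_2$ is one admissible rule. It is also positive for every $q>0$, whereas $s(q)=0$ for $q\le q^\star$. Finally, their theorem certifies at most half of $\mathrm{KL}(p_1\|p_2)$ as removal, while ours certifies all of it in the limit.

### 3.2. Arbitrary Removal

We next bound what any deletion can achieve. Call a finite mixture $p=\sum_j\omega_j\gamma_{\theta_j}$ *stationary* if it is a fixed point of the EM algorithm:
$$\omega_j=\frac1N\sum_ir_{ij},\qquad \omega_j\theta_j=\frac1N\sum_ir_{ij}X_i,\qquad\text{where } r_{ij}=\frac{\omega_j\gamma_{\theta_j}(X_i)}{p(X_i)}. \tag{3}$$
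These are the first-order conditions of maximum likelihood. They hold for the $k$-component MLE, and for a finitely supported nonparametric MLE (NPMLE), which always exists (Lindsay, 1983).

**Theorem 2** (Arbitrary Removal). *Let $1\le f<n_1$ and*
$$b=\Big(w\,s(1-f/n_1)-\frac{\sqrt{2nL}}{n_2}\Big)_+.$$
*With probability at least $1-\delta$, the following hold simultaneously for all ways of deleting at most $f$ of the $x_i$.*

*(i) Every fit $p\in\mathcal M$ satisfies*
$$\sqrt{\mathrm{KL}(p_2\|p)+3/n}\ \ge\ \frac{n_2b^2/4-\mathcal C}{n\sqrt{1+\chi^2}}.$$

*(ii) Every stationary mixture $p$, with any number of components, satisfies*
$$\mathrm{KL}(p_2\|p)\ \ge\ \frac{b^2}{2}-C\,\frac{n(1+\Delta)^4+L^2}{n_2}\,b^4 .$$

**Simplified bounds.** The two theorems meet at the same budget.

**Corollary 3** (Sharp Threshold). *Fix $p_1$ and $p_2$. Let $n\to\infty$ with $n_1/n_2$ converging in $(0,\infty)$, $f/n_1\to\beta\in(0,1)$, $\delta=1/n$ and $\mathcal C=o(n)$. With probability tending to one:*

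1. *If $\beta\ge1-q^\star$, every fit after Half-Space Removal has $\mathrm{KL}(p_2\|p)=o(1)$ and $\mathrm{KL}(p_1\|p)\ge\mathrm{KL}(p_1\|p_2)-o(1)$.*
2. *If $\beta<1-q^\star$, then $\mathrm{KL}(p_2\|p)$ exceeds a positive constant for every deletion of at most $f$ samples and every fit.*

For the $k$-component MLE and the NPMLE, the theorems also give the leading constant below the threshold. Write $s=s(1-\beta)$. In the same limit, the best achievable preservation error lies between
$$\tfrac12w^2s^2\big(1-O(s^2)\big)\qquad\text{and}\qquad\tfrac12w^2s^2\big(1+O(s)\big),$$
uniformly for bounded $\Delta$ and $n_1/n_2$. The ratio tends to one as $s\to0$. This happens near the threshold, and at every budget in the low-divergence limit, since $s\le\Delta$.

## 4. Examples

**Learners.** By (3), the centers of a stationary mixture lie in the convex hull of the data. On the events of both theorems, this hull lies in $B(\mu_2,\rho)$. The unconstrained $k$-component MLE and the NPMLE are therefore fits with $\zeta=0$.

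Take bounded $\Delta$, $\delta=1/n$, the smallest allowed $\rho$, and the budget in the last sentence of Theorem 1. Lemma 10 then gives the rates in Table 2, all for the same edit.

| Learner | Preservation error |
|---|---|
| $k$-component MLE | $O(kd\ln n/n_2)$ |
| NPMLE, fixed $d$ | $O((\ln n)^{d+1}/n_2)$ |
| Bounded decoder with $D$ parameters, $\Lambda$-Lipschitz in them | $O\big((D\ln(1+4n\rho\Lambda)+d\ln n+\zeta)/n_2\big)$ |

*Table 2.* Preservation error at the threshold budget.

**Budgets.** For $p_1=\gamma_{\mu_1}$, equation (1) gives $q^\star=\Phi(z)$, where $\varphi(z)/\Phi(z)=\Delta$. The deleted fraction $1-q^\star$ is about $4.5\%$, $30\%$, $62\%$ and $98\%$ for $\Delta=0.1$, $0.5$, $1$ and $2.5$. As $\kappa=\mathrm{KL}(p_1\|p_2)=\Delta^2/2$ tends to zero, $z\sim\sqrt{2\ln(1/\Delta)}$ and $1-\Phi(z)\sim\varphi(z)/z$. Hence $1-q^\star\sim\sqrt{2\kappa/\ln(1/\kappa)}$.

## 5. Conclusion and Discussion

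For strongly log-concave domains, the deletions that correct the mean also erase the domain from Gaussian location mixture learners, and no smaller fraction does so. The guarantee concerns the refitted model, and an auditor of the raw data can still detect the cut. We assume that the retained law is one Gaussian, whose known covariance is also used by the components. Our bounds on the optimal error match only for small residual bias, and we have not optimized logarithmic factors. A natural next question is the threshold for a multimodal retained domain.

## A. Related Work

**Distributional unlearning.** The framework and the distance-based rule are due to Allouah et al. (2025; 2026), who also test likelihood-ratio scores empirically. Pandey & Kulkarni (2026) recast the framework through hypothesis testing. They report a gap between the feasible region and their guarantees for the existing rules.

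Mohanty et al. (2026) prove that thresholding $p_1/p_2$ is optimal when $p$ is the edited law itself. For shifted Gaussians, their region is also a half-space, so that shape is not new. Under their objective, zero error requires $\nu=p_2$, which for shifted Gaussians forces complete deletion. Our contribution is the guarantee for refitted mixtures and its converse.

**Zonoid trimming.** The sets $D_q$ and their description by half-spaces go back to Koshevoy & Mosler (1997). Program (2) is a penalized relative of the linear program for zonoid depth (Dyckerhoff et al., 1996).

**Mixture likelihoods.** Proposition 1(i) specializes the gradient condition of Lindsay (1983), which is a form of the central condition of van Erven et al. (2015). Bounding square-root likelihood ratios over a net is classical (Wong & Shen, 1995). Our entropy bound uses the moment matching of Ghosal & van der Vaart (2001) and Saha & Guntuboyina (2020). Ghosh et al. (2026) bound the KL risk of the NPMLE for independent samples from the model, whereas edited data are dependent and misspecified. Comparisons of KL and Hellinger distance for mixtures appear in Jia et al. (2023) and Lee & Ma (2026). The one we need follows directly from Chen (2023).

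## B. Implications for Other Component Families

We use the population notation of Proposition 1.

**Proposition 2** (Other Components).

*(i) Let $p_\theta(dx)\propto e^{\theta x}\lambda(dx)$ be a regular exponential family on $\mathbb R$, and let $p_i=p_{\theta_i}$ with $\theta_1>\theta_2$. Call $a$ a tail rule if it equals $1$ to the left of some point and $0$ to the right of it. Every rule whose kept law $\nu$ has the mean of $p_2$ keeps no more mass than some tail rule with that mean. For such a tail rule,*
$$\mathbb E_{\tilde p}\ln(p_2/p)\ge\mathrm{KL}(p_2\|p)$$
*for every mixture $p$ of the family with compactly supported mixing law.*

*(ii) Let $p_i=\gamma_{\mu_i}$ with $\mu_1\ne\mu_2$, and let $0<\sigma<1$. If a rule keeps positive mass, then $p_2$ does not maximize $\mathbb E_{\tilde p}\ln p$ over all location mixtures of $\mathcal N(\cdot,\sigma^2I_d)$.*

Thus Poisson, binomial and fixed-shape gamma mixtures also need no more deletions than one component does. By (ii), Theorem 1 cannot extend to all mixtures of narrower Gaussians.

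## C. Proofs

Throughout, $g,g_1,g_2,\dots$ are independent standard Gaussian vectors. We write $K_p(a)=\mathrm{KL}(\gamma_a\|p)$ and $\mathrm{Hel}(p,p')^2=\int(\sqrt p-\sqrt{p'})^2$, so that $\mathrm{Hel}^2\le\mathrm{KL}$. For $p\in\mathcal G$, the function $\ln(p/\gamma_a)$ is the logarithm of a mixture of exponentials of affine functions. It is therefore smooth, convex and Lipschitz.

We use three known results.

**(F1)** (Hargé, 2004.) If $X$ is strongly log-concave on a Euclidean space and $\Psi$ is convex, then $\mathbb E\Psi(X)\le\mathbb E\Psi(\mathbb EX+g)$.

**(F2)** (Bakry–Émery and Herbst; see Ledoux, 2001.) For such $X$ and $1$-Lipschitz $F$, we have $F(X)\le\mathbb EF(X)+\sqrt{2x}$ with probability at least $1-e^{-x}$.

**(F3)** (Chen, 2023, Theorem 1.) Let $F$ be convex, with $\mathbb Ee^{\lambda F(g)}<\infty$ for all $\lambda>0$. Then $\lambda\mapsto\lambda^{-1}\ln\mathbb Ee^{\lambda F(g)}$, extended by $\mathbb EF(g)$ at $0$, is convex.

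Strong log-concavity is preserved by products and by conditioning on convex sets. So (F1) and (F2) give, for $k$ independent strongly log-concave vectors $V_i$ in $\mathbb R^d$,
$$\Big|\sum_{i\le k}(V_i-\mathbb EV_i)\Big|\le\sqrt k\,(\sqrt d+\sqrt{2x})\quad\text{with probability at least }1-e^{-x}. \tag{4}$$
In particular, the event $\mathcal E$ that all $n$ samples lie in $B(\mu_2,\rho)$ has probability at least $1-e^{-L}$.

### C.1. Population Results

**Lemma 4.** *The function $s$ is nondecreasing and continuous on $(0,1]$, with $s(1)=\Delta$. Moreover, for $X\sim p_1$:*

*(i) If $q<1$ and $s(q)>0$, there are a unit vector $e$ and a number $y_0\ge s(q)$ such that $A=\{x:e\cdot(x-\mu_2)\le y_0\}$ satisfies $p_1(A)=q$ and $\mathbb E[X\mid A]=\mu_2+s(q)e$.*

*(ii) For every $q$ and $\iota>0$, some convex set $A$ satisfies $p_1(A)\ge q$ and $|\mathbb E[X\mid A]-\mu_2|\le s(q)+\iota$.*

*Proof.* The admissible rules form a convex, weakly compact subset of $L^2(p_1)$, so $D_q$ is convex and compact. Clearly $D_1=\{\mu_1\}$.

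Let $q<q'$. Multiplying a rule by $q/q'$ shows that $D_{q'}\subset D_q$. Conversely, replace a rule $a$ of mass $q$ by $a+\frac{q'-q}{1-q}(1-a)$. Cauchy–Schwarz gives
$$qs(q)\le q's(q')\le qs(q)+\sqrt{(q'-q)\,\mathbb E|X-\mu_2|^2},$$
which proves continuity.

For (i), write the point of $D_q$ nearest to $\mu_2$ as $\mu_2+s(q)e$. It minimizes $x\mapsto e\cdot x$ over $D_q$. As $p_1$ has a density, the minimizing rule is almost surely the indicator of the lower half-space of mass $q$. Its threshold $y_0$ is at least the conditional mean $s(q)$.

For (ii), take $A=\mathbb R^d$ if $\Delta\le s(q)+\iota$. Otherwise, continuity gives $q'\in(q,1)$ with $s(q')=s(q)+\iota$, and (i) applies to $q'$. ∎

*Proof of Proposition 1.* (i) The condition says that $\mathbb E_\nu[\gamma_\theta/p_2]\le1$ for all $\theta$. If it holds, Jensen's inequality gives $\mathbb E_{\tilde p}\ln(p/p_2)\le\ln\mathbb E_{\tilde p}[p/p_2]\le0$. Conversely, the right derivative of $\lambda\mapsto\mathbb E_{\tilde p}\ln((1-\lambda)p_2+\lambda\gamma_\theta)$ at $0$ equals $w(\mathbb E_\nu[\gamma_\theta/p_2]-1)$. It must be nonpositive at a maximizer.

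(ii) The law $\nu$ is strongly log-concave with mean $\mu_2$. By (F1), $\mathbb E_\nu\ln(p/p_2)\le\mathbb E_{p_2}\ln(p/p_2)=-\mathrm{KL}(p_2\|p)$. Averaging with the $p_2$ part of $\tilde p$ gives the claim. ∎

*Proof of Proposition 2.* (i) Among rules of a given mass, the tail rule has the smallest mean. Its mean is continuous in the mass and exceeds that of $p_2$ at mass $1$. This gives the first claim.

For the second, we use the cut criterion of Karlin & Novikoff (1963). The density $r=d\nu/dp_2$ is proportional to $a(x)e^{(\theta_1-\theta_2)x}$. Hence either $\nu=p_2$, or $\{r>1\}$ is a bounded interval with nonempty interior. In the latter case, let $h=\ln(p/p_2)$, which is convex. Let $h_0$ be the affine function that agrees with $h$ at the two endpoints. Then $(h-h_0)(r-1)\le0$ everywhere. Also $\mathbb E_{p_2}[h_0(r-1)]=0$, since the means agree. Thus $\mathbb E_\nu h\le\mathbb E_{p_2}h=-\mathrm{KL}(p_2\|p)$.

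(ii) Suppose that $p_2$ is a maximizer, and let $r=\tilde p/p_2$. The derivative argument above gives $\mathbb E\,r(\theta+\sigma g)\le1$ for all $\theta$. The left side is continuous in $\theta$, and its average under $\mathcal N(\mu_2,(1-\sigma^2)I_d)$ is $\mathbb E_{p_2}r=1$. It is therefore identically $1$. Completeness of the Gaussian location family gives $r=1$, so $\nu=p_2$. This is impossible, because $\nu/p_1$ is bounded and $p_2/p_1$ is not. ∎

### C.2. Geometry of Gaussian Mixtures

**Lemma 5.** *Let $p\in\mathcal G$.*

*(i) The map $a\mapsto\sqrt{2K_p(a)}$ is $1$-Lipschitz.*

*(ii) $\int\sqrt{p\gamma_a}\le e^{-K_p(a)/4}$.*

*(iii) $\mathrm{KL}(p_1\|p)\ge\mathrm{KL}(p_1\|p_2)-2\ln\big(1+\chi\sqrt{\mathrm{KL}(p_2\|p)}\big)$.*

*(iv) If $p,p'\in\mathcal G_\rho$ and $|\ln(p/p')|\le1/n$ on $B(\mu_2,3\rho)$, then $|K_p-K_{p'}|\le3/n$ on $B(\mu_2,\rho)$.*

*Proof.* (i) The function $K_p(a)-|a|^2/2=-\mathbb E\ln(p/\gamma_0)(a+g)$ is concave. Hence
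$$0\le K_p(a+v)\le K_p(a)+\nabla K_p(a)\cdot v+|v|^2/2.$$
Taking $v=-\nabla K_p(a)$ gives $|\nabla K_p|^2\le2K_p$. Substituting back yields $2K_p(a+v)\le(\sqrt{2K_p(a)}+|v|)^2$.

(ii) Apply (F3) to $F(x)=\ln(p/\gamma_a)(a+x)$. The convex function in (F3) equals $-K_p(a)$ at $\lambda=0$ and $0$ at $\lambda=1$. At $\lambda=1/2$ it equals $2\ln\int\sqrt{p\gamma_a}$.

(iii) By Jensen's inequality, $\mathbb E_{p_1}\ln(p/p_2)\le2\ln\mathbb E_{p_1}\sqrt{p/p_2}$. Moreover,
$$\mathbb E_{p_1}\sqrt{p/p_2}=\int\sqrt{pp_2}+\mathbb E_{p_2}\Big[\Big(\frac{p_1}{p_2}-1\Big)\Big(\sqrt{\frac p{p_2}}-1\Big)\Big]\le1+\chi\,\mathrm{Hel}(p,p_2).$$

(iv) Both $\ln(p/p_2)$ and $\ln(p'/p_2)$ are $\rho$-Lipschitz. For $a\in B(\mu_2,\rho)$, this gives $|\ln(p/p')(a+g)|\le1/n+2\rho(|g|-2\rho)_+$. Since $\rho\ge\sqrt d$, (4) yields
$$\mathbb E(|g|-2\rho)_+\le\int_\rho^\infty e^{-x^2/2}dx\le\frac{e^{-\rho^2/2}}{\rho}\le\frac1{n\rho}.\qquad∎$$

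### C.3. Structure of the Edit

For $T\subset[n_1]$, let $(2)_T$ be program (2) with $u_i$ fixed to $1$ for $i\in T$. The objective is convex and the constraints are linear. So a feasible $u$, with $v=\sum_iu_iz_i$, solves $(2)_T$ if and only if there is a multiplier $\lambda\ge1$, equal to $1$ when $\sum_iu_i>t$, such that for all $i\notin T$,
$$u_i>0\ \Rightarrow\ v\cdot z_i\le\lambda,\qquad u_i<1\ \Rightarrow\ v\cdot z_i\ge\lambda. \tag{5}$$

**Lemma 6.** *Almost surely, each program $(2)_T$ has a unique solution, with at most $d$ fractional coordinates. In particular, $|S|\ge n_1-f$.*

*Proof.* Almost surely, no hyperplane contains $d+1$ of the $z_i$, and any $d$ of them are linearly independent. By (5), fractional coordinates satisfy $v\cdot z_i=\lambda\ge1$. They lie on a hyperplane, so there are at most $d$ of them.

Two solutions $u,u'$ have the same $v$, by strict convexity in $v$. Their midpoint is a solution and is fractional wherever they differ. So $\sum_i(u_i-u_i')z_i=0$ has at most $d$ nonzero terms, which forces $u=u'$.

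Finally, $|S|\ge t-d=n_1-f$ if $t<n_1$, and $|S|=n_1$ if $t=n_1$. ∎

Let $m=|S|$, so that $N=m+n_2$, and let $\bar x_S$ be the mean of the kept $x_i$. Let $\mathcal F$ be the $\sigma$-field generated by $S$, $\bar x_S$, $\hat\mu_2$ and the deleted points. Put $a_i=\bar x_S$ if $X_i$ is a kept unwanted sample, and $a_i=\hat\mu_2$ otherwise.

**Lemma 7** (Convex-Order Comparison). *For every nonnegative convex function $\Psi$ on $(\mathbb R^d)^N$, possibly depending on $\mathcal F$,*
$$\mathbb E[\Psi(X_1,\dots,X_N)\mid\mathcal F]\le\mathbb E_g\Psi(a_1+g_1,\dots,a_N+g_N).$$

*Proof.* Fix a nonempty set $T$, and let $W=\big(\hat\mu_2,\ \sum_{i\in T}x_i,\ (x_j)_{j\notin T}\big)$. Program $(2)_T$ depends on the data only through $W$. The same is true of its solution $u$, of the vector $v$, and of its interval $I$ of multipliers.

By Lemma 6, $S=T$ if and only if $u_j<1$ for all $j\notin T$ and $u$ also solves (2). The first condition depends only on $W$. By (5), the second says that
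$$\max_{i\in T}v\cdot(x_i-\hat\mu_2)\le\lambda\quad\text{for some }\lambda\in I.$$
Given $W$, this defines a convex, permutation-invariant set of tuples $(x_i)_{i\in T}$.

Given $W$, the tuples $(x_i)_{i\in T}$ and $(y_j)_j$ range over the affine subspace on which their two sums are fixed. Their density there is proportional to $\prod_{i\in T}p_1(x_i)\prod_jp_2(y_j)$. This is a log-concave function times the standard Gaussian density of the subspace. Conditioning further on $S=T$ multiplies it by the indicator of a convex set, so the law stays strongly log-concave.

The law is also exchangeable within each of the two groups. Since the group sums are fixed, its mean is $\mathbf a=(a_1,\dots,a_N)$. Let $\Pi$ be the orthogonal projection onto the direction space of the subspace. By (F1), the conditional expectation of $\Psi$ is at most $\mathbb E\Psi(\mathbf a+\Pi\mathbf g)$, where $\mathbf g=(g_1,\dots,g_N)$. By Jensen's inequality, this is at most $\mathbb E\Psi(\mathbf a+\mathbf g)$. On the event $\{S=T\}$, conditioning on $\mathcal F$ is the same as conditioning on $W$ and that event. ∎

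**Lemma 8** (Residual Bias). *In the setting of Theorem 1, let $m_0=n_1-f$ and $\hat s=|\bar x_S-\hat\mu_2|$. With probability at least $1-4e^{-L}$,*
$$|\hat\mu_2-\mu_2|\le C\sqrt{\ell/n_2},\qquad \hat s\le\frac{m_0}{m}s+C\sqrt{\ell/m}+C\sqrt{\ell/n_2}.$$

*Proof.* We use four events, each failing with probability at most $e^{-L}$.

First, (4) gives $r:=|\hat\mu_2-\mu_2|\le C\sqrt{\ell/n_2}$.

Second, take $A$ from Lemma 4(ii) with $q=q_+$ and $\iota=1/n$. At least $t$ of the $x_i$ fall in $A$. This is almost sure if $q_+=1$. Otherwise $n_1q_+=t+\sqrt{n_1L/2}$, and Hoeffding's inequality applies.

Third, given which points fall in $A$, the first $t$ of them are independent with the strongly log-concave law $p_1(\cdot\mid A)$. Let $u^\circ$ be their indicator vector. By (4),
$$\Big|\sum_iu_i^\circ z_i\Big|\le ts+1+C\sqrt{t\ell}+tr.$$
The vector $u^\circ$ is feasible for (2), and the solution $u$ has $\sum_iu_i\le m+d$. Comparing objective values gives
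$$\Big|\sum_iu_iz_i\Big|\le ts+1+C\sqrt{t\ell}+tr+\sqrt{2(m+d)}.$$

Fourth, there are at most $n^d$ sets $J\subset[n_1]$ with $|J|\le d$. By (4) and a union bound, all of them satisfy
$$\Big|\sum_{j\in J}z_j\Big|\le C\sqrt{d\ell}+d(\Delta+r).$$
The fractional part of $\sum_iu_iz_i$ is a convex combination of such sums, so it obeys the same bound.

Now $m\hat s=|\sum_{i\in S}z_i|$ is at most the sum of the last two bounds. We have $d\le m_0\le m$, $t\le m_0+d\le2m$ and $ds\le d\Delta\le\sqrt{m\ell}$. Hence $m\hat s\le m_0s+C\sqrt{m\ell}+3mr$. ∎

### C.4. Half-Space Removal

**Lemma 9.** *Let $U$ be a centered random vector taking at most two values. Put $\sigma^2=\mathbb E|U|^2$, $\pi=\mathbb E\gamma_{c+U}$ and $\eta=\mathrm{KL}(\pi\|\gamma_c)$. If $p\in\mathcal G$ and $\xi\ge0$ satisfy $\mathbb EK_p(c+U)\le\sigma^2/2+\xi$, then*
$$K_p(c)\le25(\eta+\xi).$$
*Moreover, if $|U|\le R$, then $\eta\le\frac12\min\{\sigma^2,\ e^{R^2}\sigma^4\}$.*

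*Proof.* Let $I\le\ln2$ be the mutual information between $U$ and $U+g$. Every $p'\in\mathcal G$ satisfies $\mathbb EK_{p'}(c+U)=I+\mathrm{KL}(\pi\|p')$. Taking $p'=\gamma_c$ gives $\sigma^2/2=I+\eta$. Taking $p'=p$ then gives $\mathrm{KL}(\pi\|p)\le\eta+\xi$.

Suppose that $\eta+\xi\le1/4$. The triangle inequality through $\pi$ gives $H:=\mathrm{Hel}(p,\gamma_c)\le2\sqrt{\eta+\xi}\le1$. By Lemma 5(ii),
$$K_p(c)\le-4\ln(1-H^2/2)\le3H^2\le12(\eta+\xi).$$

Suppose instead that $\eta+\xi>1/4$. Then $\sigma^2\le2\eta+2\ln2\le8(\eta+\xi)$. By Lemma 5(i) and Jensen's inequality,
$$\sqrt{2K_p(c)}\le\mathbb E\sqrt{2K_p(c+U)}+\mathbb E|U|\le2\sigma+\sqrt{2\xi}\le5\sqrt{2(\eta+\xi)}.$$

For the last claim, $\eta\le\sigma^2/2$ because $I\ge0$. With $U'$ an independent copy of $U$, we also have
$$\eta\le\chi^2(\pi\|\gamma_c)=\mathbb E\big[e^{U\cdot U'}-1-U\cdot U'\big]\le\tfrac12e^{R^2}\sigma^4.\qquad∎$$

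*Proof of Theorem 1.* Lemma 6 gives the budget.

**Likelihood bound.** Put $v_i=a_i-c$. Both $c$ and the $v_i$ are $\mathcal F$-measurable. For $p'$ in a smallest net, the function $\exp\big(\frac12\sum_i\ln(p'/\gamma_c)(X_i)\big)$ is convex in $(X_1,\dots,X_N)$. Completing the square gives $\gamma_{c+v}/\sqrt{\gamma_c}=e^{|v|^2/2}\sqrt{\gamma_{c+2v}}$. Lemmas 7 and 5(ii) therefore yield
$$\mathbb E\Big[\prod_i\sqrt{\frac{p'(X_i)}{\gamma_c(X_i)}}\ \Big|\ \mathcal F\Big]\le\prod_ie^{|v_i|^2/2}\int\sqrt{p'\gamma_{c+2v_i}}\le\exp\sum_i\Big(\frac{|v_i|^2}{2}-\frac{K_{p'}(c+2v_i)}{4}\Big).$$
Apply Markov's inequality conditionally on $\mathcal F$ and take a union bound. With probability at least $1-e^{-L}$, every $p'$ in the net satisfies
$$\frac12\sum_i\ln\frac{p'(X_i)}{\gamma_c(X_i)}\le\sum_i\Big(\frac{|v_i|^2}{2}-\frac{K_{p'}(c+2v_i)}{4}\Big)+\mathcal H+L. \tag{6}$$
We work on the intersection of this event, $\mathcal E$, and the event of Lemma 8. It has probability at least $1-6e^{-L}\ge1-\delta$.

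**Preservation bound.** Let $p$ be a fit and let $p'$ be its neighbor in the net. On $\mathcal E$, the left side of (6) is at least $-(\zeta+1)/2$.

Let $U=2v_i$ for a uniformly random index $i$, and let $\hat w=m/N$. Then $U$ is centered and takes at most two values, with $|U|\le2\hat s$ and $\sigma^2=4\hat w(1-\hat w)\hat s^2$. Rearranging (6) gives
$$\mathbb EK_{p'}(c+U)\le\frac{\sigma^2}{2}+\xi,\qquad \xi=\frac{4(\mathcal H+L)+2(\zeta+1)}{N}\le\frac{C\,\mathcal C}{n_2}.$$
Since $c\in B(\mu_2,\rho)$, Lemmas 9 and 5(iv) give
$$K_p(c)\le25\eta+C\,\mathcal C/n_2,\qquad \eta\le\min\big\{2\hat w\hat s^2,\ 8e^{4\hat s^2}(\hat w\hat s^2)^2\big\}. \tag{7}$$

Write the bound of Lemma 8 as $\hat s\le s'+s''$, where $s'=m_0s/m$. Then $s'\le s$, $\hat ws'\le ws$ and $\hat w(s'')^2\le C\ell/n_2$. There are two cases.

- If $s'\le s''$, then $\eta\le8\hat w(s'')^2\le C\ell/n_2$.
- If $s'>s''$, then $\hat s\le2s$ and $\hat w\hat s^2\le4ws^2$. The second bound on $\eta$ in (7) when $s\le1$, and the first when $s>1$, give $\eta\le C\tau^2$.

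In both cases, $\sqrt{2K_p(c)}\le C\tau+C\sqrt{\mathcal C/n_2}$. Since $c=\hat\mu_2+\hat w(\bar x_S-\hat\mu_2)$, we also have $|c-\mu_2|\le ws+C\sqrt{\ell/n_2}$. By Lemma 5(i),
$$\sqrt{2\,\mathrm{KL}(p_2\|p)}\le|c-\mu_2|+\sqrt{2K_p(c)}\le ws+C\tau+C\sqrt{\mathcal C/n_2}.$$

**Removal bound.** This follows from the preservation bound and Lemma 5(iii).

**Conclusion.** The budget in the last sentence of the theorem gives $q_+\le q^\star$. Hence $s=0$ by Lemma 4. ∎

### C.5. Arbitrary Removal

*Proof of Theorem 2.* Both claims are trivial if $b=0$, so assume $b>0$. Let $m_0=n_1-f$ and $s_0=s(m_0/n_1)>0$. Take $e$ and $y_0$ from Lemma 4(i), and put $Y(x)=e\cdot(x-\mu_2)$. We write $\sum_{\rm all}$ for sums over all $n$ original samples. We use $\mathcal E$ and three further events, each failing with probability at most $e^{-L}$. None of them depends on the deletion.

**The edited mean is biased.** The variable $Z=\sum_{i\le n_1}(y_0-Y(x_i))_+-\sum_jY(y_j)$ is a $\sqrt n$-Lipschitz function of the data, with mean $m_0(y_0-s_0)$. By (F2), we may assume that $Z\le m_0(y_0-s_0)+\sqrt{2nL}$. For any kept set of size $m\ge m_0$, the inequalities $Y\ge y_0-(y_0-Y)_+$ and $y_0\ge s_0$ give
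$$N\,Y(c)\ge my_0-Z\ge ms_0-\sqrt{2nL}.$$
Since $m/N\ge w$ and $N\ge n_2$, we obtain $Y(c)\ge b$.

**Proof of (i).** Put $A=\sqrt{1+\chi^2}$. For $p'$ in the net and $k\in\{1,2\}$, Cauchy–Schwarz gives
$$\mathbb E_{p_k}\max\{1,\sqrt{p'/p_2}\}\le1+A\,\mathrm{Hel}(p',p_2).$$
By independence, Markov's inequality and a union bound, we may assume that every $p'$ in the net satisfies
$$\frac12\sum_{\rm all}\big(\ln(p'/p_2)\big)_+\le nA\,\mathrm{Hel}(p',p_2)+\mathcal H+L.$$
Let $p$ be a fit with neighbor $p'$. We have $\sum_i\ln(\gamma_c/p_2)(X_i)=N|c-\mu_2|^2/2\ge n_2b^2/2$. On $\mathcal E$, it follows that
$$\sum_{\rm all}\big(\ln(p'/p_2)\big)_+\ge\sum_{i\le N}\ln(p'/p_2)(X_i)\ge n_2b^2/2-\zeta-1.$$
Hence $nA\,\mathrm{Hel}(p',p_2)\ge n_2b^2/4-\mathcal C$. By Lemma 5(iv), $\mathrm{Hel}(p',p_2)^2\le K_{p'}(\mu_2)\le K_p(\mu_2)+3/n$. This proves (i).

**Proof of (ii).** By (3), $p$ has mean $c$, so $\mathbb E_pY\ge b$. By (3) and Jensen's inequality, $\sum_j\omega_jY(\theta_j)^4\le\frac1N\sum_iY(X_i)^4$. Therefore
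$$\mathbb E_pY^4\le8\Big(3+\frac1{n_2}\sum_{\rm all}Y^4\Big).$$
The function $(\sum_{\rm all}Y^4)^{1/4}$ is $1$-Lipschitz in the data. By (F1), its mean is at most $n^{1/4}(\Delta+2)$. By (F2), we may thus assume that $\mathbb E_pY^4\le C(n(1+\Delta)^4+L^2)/n_2$.

Let $\psi(y)=1-y+y^4/4$, which is at least $1/4$. It satisfies
$$\psi(y)\psi(-y)\ge1-y^2+y^4/2\ge e^{-y^2}.$$
Under $p_2$, the variable $Y$ is standard normal, so symmetry gives $\mathbb E_{p_2}\ln\psi(bY)\ge-b^2/2$. The Donsker–Varadhan inequality and $\ln x\le x-1$ now give
$$\mathrm{KL}(p_2\|p)\ge\mathbb E_{p_2}\ln\psi(bY)-\ln\mathbb E_p\psi(bY)\ge-\frac{b^2}{2}+b\,\mathbb E_pY-\frac{b^4}{4}\mathbb E_pY^4.$$
Inserting the two moment bounds proves (ii). ∎

### C.6. Simplified Sample Complexity

*Proof of Corollary 3.* Both $q_+$ and $1-f/n_1$ tend to $1-\beta$. By Lemma 4, the corresponding values of $s$ tend to $s(1-\beta)$. This limit is zero exactly when $1-\beta\le q^\star$, and then Theorem 1 gives the first claim. Otherwise $b$ has a positive limit. So does the right side of Theorem 2(i), which gives the second claim. ∎

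**Lemma 10** (Entropy).

*(i) The mixtures in $\mathcal G_\rho$ with at most $k$ components have $\mathcal H\le Ck(d\ln(n\rho)+\rho^2)$.*

*(ii) The class $\mathcal G_\rho$ has $\mathcal H\le C_d\,\rho^{2d+2}$, where $C_d$ depends only on $d$.*

*(iii) Let $\mathcal M$ consist of the laws of $T_\vartheta(V)+g$ for $\vartheta\in[-1,1]^D$, where the latent variable $V$ has a fixed law and is independent of $g$. If $T_\vartheta$ takes values in $B(\mu_2,\rho)$ and $|T_\vartheta-T_{\vartheta'}|\le\Lambda\|\vartheta-\vartheta'\|_\infty$, then $\mathcal H\le D\ln(1+4n\rho\Lambda)$.*

*Proof.* Translate so that $\mu_2=0$. Then $(p/\gamma_0)(x)=\int e^{\theta\cdot x-|\theta|^2/2}dG(\theta)$. For $|\theta|\le\rho$ and $|x|\le3\rho$, the exponent lies in $[-4\rho^2,3\rho^2]$ and is $4\rho$-Lipschitz in $\theta$. A grid of radius $1/(4n\rho\Lambda)$ in $\vartheta$ now proves (iii).

For (i), move the centers to a $1/(16n\rho)$-net of the ball. Then move the weights to an $e^{-7\rho^2}/(4n)$-net of the simplex in the $\ell_1$ norm. Each step changes $\ln p$ by at most $1/(4n)$ on $B(0,3\rho)$. There are at most $(48n\rho^2)^{kd}(12ne^{7\rho^2})^k$ outcomes.

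For (ii), let $J=\lceil23\rho^2\rceil$. By Carathéodory's theorem, some law $G'$ with at most $(J+1)^d+1$ atoms in the ball has the same integral as $G$ against $P(\theta)e^{-|\theta|^2/2}$, for every polynomial $P$ of degree at most $J$. The Taylor remainder of $e^{\theta\cdot x}$ after degree $J$ is at most
$$e^{3\rho^2}\Big(\frac{3e\rho^2}{J+1}\Big)^{J+1}\le e^{-20\rho^2}.$$
Replacing $G$ by $G'$ therefore changes $\ln p$ by at most $2e^{-16\rho^2}\le1/(2n)$. The construction in (i) adds an error of at most $1/(2n)$. Since $\ln(n\rho)\le C\rho^2$, the bound follows. ∎
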